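\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\tp}{\mathrm{top}}
\newcommand{\scr}{\mathrm{sc}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Imp}{\textup{\textsc{Improving}}}
\newcommand{\Lev}{\textup{\textsc{Level-2}}}
\newcommand{\Exi}{\textup{\textsc{Improvable}}}

\title{\bf The Exact Complexity of Recognising Level-2 and Improving Strategies under $\boldsymbol{k}$-Approval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the cognitive hierarchy model of Elkind, Grandi, Rossi and Slinko, a level-2 voter expects each other voter to vote sincerely or to best-respond to the sincere profile. His vote is a level-2 strategy if it is weakly undominated, and an improving strategy if it weakly dominates his sincere vote. Under $k$-approval, recognising these strategies was known to be NP-hard and coNP-hard, respectively, for $k\ge4$. We prove that the two problems are $\Theta_2^p$-complete and DP-complete for every fixed $k\ge2$. If the other voters use only minimal manipulations, the same holds for every fixed $k\ge3$. If they have at most one minimal manipulation each, both problems are in P for $k=3$ and remain complete for $k\ge4$. When $k$ is part of the input, and under the Borda rule, recognising level-2 strategies is $\Pi_2^p$-complete.
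\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that your reading group selects its next book by letting each member name two titles. Your favourite will win if everybody is honest, but you suspect that some members will rally behind a book that you dislike. You could spend your second vote on a compromise. This might block the book you dislike, or it might cost your favourite the victory. Can you tell whether the compromise is ever useful, and whether it is ever harmful?

Opportunities to manipulate cannot be designed away \citep{Gib73,Sat75}, so a voter has good reason to anticipate the manipulations of others. \citet{EGRS17} model this reasoning by adapting the cognitive hierarchy of \citet{CHC04}. In their model, a level-0 voter is sincere, a level-1 voter best-responds to the sincere profile, and a level-2 voter thinks that each other voter may be of either kind. A vote that is weakly undominated given these beliefs is a {\em level-2 strategy}, and one that weakly dominates the sincere vote is an {\em improving strategy}. Both notions are sensitive to which manipulations are considered possible.

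\begin{example}\label{ex:intro}
Consider the profile in Table~\ref{tab:ex} under 2-approval, with ties broken alphabetically. The winner is $a$. Only voter~2 can manipulate: he elects $c$ by approving $\{c,d\}$, $\{c,e\}$ or $\{c,b\}$. The first two manipulations are {\em minimal}, as they change one approval, whereas the third changes two. Suppose that voter~1 approves $\{a,b\}$ instead of $\{a,d\}$. This has no effect if voter~2 is sincere or manipulates minimally. However, if voter~2 approves $\{c,b\}$, it changes the winner from $c$ to $b$. Thus, it is an improving strategy exactly when voter~1 considers the non-minimal manipulation possible.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
voter 1&voter 2&voter 3&voter 4\\
\midrule
$a$&$d$&$a$&$c$\\
$d$&$e$&$c$&$b$\\
$b$&$c$&$b$&$a$\\
$c$&$b$&$d$&$d$\\
$e$&$a$&$e$&$e$
\end{tabular}
\caption{The profile of Example~\ref{ex:intro}, with better candidates listed higher.}\label{tab:ex}
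\end{table}

Elkind et al.\ show that both kinds of strategies can be recognised in polynomial time under Plurality, and under 2-approval if all manipulations are minimal. For $k$-approval with $k\ge4$ they use non-minimal manipulations to prove that recognition is NP-hard for level-2 strategies and coNP-hard for improving strategies. They ask about 2-approval without minimality, about 3-approval, about $k\ge4$ with minimality, and about the Borda rule. They also leave a gap between their upper and lower bounds.

We determine the complexity of recognition in all of these settings. For every fixed $k\ge2$, it is DP-complete to recognise improving strategies, and $\Theta_2^p$-complete to recognise level-2 strategies or to decide whether an improving strategy exists. Under minimality the boundary moves to $k=3$, where the answer depends on the {\em width} of the game, i.e., the largest number of votes considered possible for any other voter. Table~\ref{tab:results} shows the resulting dichotomy.

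\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&$k=1$&$k=2$&$k=3$&$k\ge4$\\
\midrule
minimal, $d=2$&P$^*$&P$^*$&P&complete\\
minimal, $d\ge3$&P$^*$&P$^*$&complete&complete\\
general, $d\ge2$&P$^*$&complete&complete&complete$^\dagger$\\
\bottomrule
\end{tabular}
\caption{Games of width at most $d$ under $k$-approval, for fixed $k$. `Complete' means DP-complete for improving strategies and $\Theta_2^p$-complete for level-2 strategies. \citet{EGRS17} proved the entries marked $*$, as well as coNP- and NP-hardness for the entry marked $\dagger$.}\label{tab:results}
\end{table}

We complement the dichotomy in two ways. First, intractability does not require carefully chosen beliefs: for every fixed $k\ge2$, NP- and coNP-hardness persist when {\em all} level-1 strategies are considered possible. Second, recognising level-2 strategies becomes $\Pi_2^p$-complete if $k$ is part of the input, or if the rule is Borda.

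Elkind et al.\ conjecture hardness for 3-approval under minimality. They phrase this in terms of finding a level-2 strategy, while their hardness theorem concerns recognition. We prove the conjecture for recognition, and also for finding a level-2 strategy that is never worse than the sincere vote. We make no claim about the complexity of finding an arbitrary level-2 strategy.

\subsection{Related work}
The closest work is that of \citet{EGRS17}; its journal version \citep{EGRS20} likewise reports algorithms for $k=1,2$ and NP- and coNP-hardness for $k\ge4$. \citet{GHRS17} study the existence of Nash equilibria in games among manipulators, where minimality also plays a role.

\citet{CWX11} consider a manipulator who knows a partial order for each other voter. They prove that testing dominance is NP-hard under Borda and several other rules, and give flow algorithms for Plurality and Veto. Possible winner problems for partial orders are hard already under 2-approval \citep{XC11,BD10}. These results do not apply directly to our setting, in which every insincere vote must be an optimal manipulation of one and the same profile.

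Several of our tools are standard. We prove $\Theta_2^p$-hardness by the criterion of \citet{Wag87}, which \citet{HHR97} applied to elections, and we copy variables along cycles as in \citet{Tov84}. Matching in general graphs is a known tool for control and bribery under approval-based rules; see, e.g., \citet{FH23}. The jump from width 2 to width 3 under 3-approval parallels the jump from matching to rainbow matching, which is NP-hard even if each colour class consists of two disjoint edges \citep{LP13,HJM26}.

\paragraph{Paper outline.}
Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions and state the dichotomy. Section~\ref{sec:easy} treats the new tractable case. Section~\ref{sec:pattern} introduces an auxiliary game, which we implement under $k$-approval in Sections~\ref{sec:two} and~\ref{sec:min}, and under Borda in Section~\ref{sec:borda}. Section~\ref{sec:concl} lists open questions.

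\section{Preliminaries}\label{sec:prelim}

\subsection{Voting Rules and Manipulation}
A {\em vote} is a linear order over a set $C$ of $m$ candidates. A {\em profile} $V=(v_1,\dots,v_n)$ lists the sincere votes of $n$ voters, and $\succ_i$ denotes the order $v_i$. Under {\em $k$-approval}, a vote $v$ gives one point to each member of the set $\tp_k(v)$ of its first $k$ candidates; we say that it {\em approves} them. Under {\em Borda}, it gives $m-j$ points to the candidate in position $j$. The total score of $c$ is $\scr(c,V)$. Each election comes with a tie-breaking order $>$. Candidate $c$ {\em beats} $c'$ if her score is higher, or if their scores are equal and $c>c'$. The winner is the candidate who beats all others.

Let $w$ be the winner at $V$. A vote $v$ of voter $i$ {\em elects} $p$ if $p$ wins once $v_i$ is replaced by $v$; in this case $p$ is {\em feasible} for $i$. The vote is {\em manipulative} if $p\succ_i w$, and it is a {\em level-1 strategy} if $p$ is the feasible candidate that $i$ likes best. A voter with a manipulative vote is a {\em GS-manipulator}. Under $k$-approval, $v$ makes $|\tp_k(v_i)\setminus\tp_k(v)|$ {\em swaps}, and a manipulative vote is {\em minimal} if no manipulative vote of the same voter makes fewer swaps.

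The following lemma is a variant of the classification of manipulations by \citet[Lemma~1]{EGRS17}.

\begin{lemma}\label{lem:basic}
Let $w$ be the $k$-approval winner at $V$, and let $v$ be a vote of voter $i$ that elects $p\ne w$.
\begin{enumerate}
\item[(a)] If $w\notin\tp_k(v_i)$, then $p\notin\tp_k(v_i)$. If, moreover, $p$ is in position $k+1$ of $v_i$, then $v$ is a manipulative level-1 strategy.
\item[(b)] If $p\notin\tp_k(v_i)$ and $v$ is minimal, then $v$ makes one swap.
\item[(c)] If $p\in\tp_k(v_i)$, then $v$ withdraws a point from every candidate who beats $p$ at $V$. If $v$ is minimal, it withdraws no other points.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Voter $i$ can neither lower the score of $w$ nor raise the score of a candidate in $\tp_k(v_i)$, so no such candidate is feasible.

(b) As $p\succ_i w$, voter $i$ cannot lower the score of $w$. Hence one extra point lets $p$ beat $w$, and thus everyone else, so a single swap elects $p$.

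(c) Let $B$ be the set of candidates who beat $p$ at $V$. Since $p$ cannot gain a point, each member of $B$ must lose one. Consider a vote that withdraws points from $B$ only, and gives them to $|B|$ of the candidates who gain a point under $v$. The score of $p$ is at least her score under $v$. Every other candidate either has the same score as under $v$, or lies outside $B$ and has the same score as at $V$. So this vote also elects $p$, and it makes just $|B|$ swaps.
\end{proof}

\subsection{Complexity Classes}
The class DP consists of the intersections of an NP language with a coNP language. The class $\Theta_2^p$ consists of the problems decidable in polynomial time with non-adaptive queries to an NP oracle; it is closed under complement. We use the following facts, in which all formulas are in conjunctive normal form (CNF).
\begin{enumerate}
\item[(F1)] Given $\varphi$ and $\psi$, it is DP-complete to decide whether $\varphi$ is satisfiable and $\psi$ is not \citep{PY84}.
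\item[(F2)] A problem is $\Theta_2^p$-hard if a polynomial-time map sends each sequence of formulas $\chi_1,\dots,\chi_{2r}$, $r\ge1$, in which the satisfiable formulas form a prefix, to an instance whose answer is `yes' exactly when this prefix has odd length \citep[Theorem~5.2]{Wag87}.
\item[(F3)] Deciding the truth of $\forall\alpha\,\exists\gamma\ \varphi(\alpha,\gamma)$, where $\alpha$ and $\gamma$ are Boolean vectors, is $\Pi_2^p$-complete \citep{Wra76}.
\item[(F4)] Satisfiability is NP-complete even if each literal occurs at most twice \citep[Proposition~9.3]{Pap94}.
\end{enumerate}

\section{The Model}\label{sec:model}

\subsection{Gibbard--Satterthwaite Games}
We use the model of \citet{EGRS17}, in which voter~1 is the level-2 voter. A {\em GS-game} consists of an election with profile $V$ and an explicitly listed set of votes $A_i$ for each $i\ne1$. The set $A_i$ consists of $v_i$ and, if $i$ is a GS-manipulator, some (possibly none) of his level-1 strategies. Voter~1 may cast any vote.

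A {\em scenario} $P$ chooses a vote from each $A_i$. Voter $i$ {\em deviates} in $P$ if this vote is not $v_i$; in the {\em sincere scenario} nobody deviates. We write $\scr(c,P)$ for the score that $c$ receives from the voters $i\neq1$, and $(P,u)$ for the profile in which voter~1 adds the vote $u$. A vote $u$ is {\em better} than $u'$ in $P$, and $u'$ is {\em worse}, if voter~1 strictly prefers the winner at $(P,u)$ to the winner at $(P,u')$.

\begin{definition}
A vote $u$ {\em weakly dominates} $u'$ if it is better than $u'$ in some scenario and worse in none. It is an {\em improving strategy} if it weakly dominates $v_1$, and a {\em level-2 strategy} if no vote weakly dominates it.
\end{definition}

We call a level-2 strategy {\em cautious} if it is not worse than $v_1$ in any scenario. Such a strategy always exists, since weak dominance is a strict partial order on a finite set.

The {\em width} of a game is $\max_{i\ne1}|A_i|$. A $k$-approval game is {\em minimal} if all votes in all sets $A_i\setminus\{v_i\}$ are minimal. It is {\em full} if, for each GS-manipulator $i\neq1$, the set $A_i$ contains all of his level-1 strategies, where votes with the same approved set are identified. For fixed $k$, the full game can be computed from the election in polynomial time.

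\subsection{Algorithmic Questions}
Given a game and a vote $u$, \Imp\ asks whether $u$ is an improving strategy, and \Lev\ asks whether $u$ is a level-2 strategy. Given a game, \Exi\ asks whether an improving strategy exists, i.e., whether $v_1$ fails to be a level-2 strategy. The first bound below was observed by \citet{EGRS17}.

\begin{proposition}\label{prop:upper}
Under $k$-approval and Borda, \Imp\ is in {\em DP} and \Lev\ is in $\Pi_2^p$. Under $k$-approval with fixed $k$, \Lev\ and \Exi\ are in $\Theta_2^p$.
\end{proposition}
\begin{proof}
Whether one vote is better than another in some scenario is an NP question, so weak dominance is in DP. For fixed $k$ there are $\binom mk$ approved sets, so $2\binom mk$ non-adaptive queries decide whether a vote is dominated. In general, $u$ is a level-2 strategy if and only if for all $u'$ and $P$ there is a $P'$ such that $u'$ is not better than $u$ in $P$ or is worse than $u$ in $P'$.
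\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $d\in\{2,3,\dots\}\cup\{\infty\}$, and consider either all $k$-approval GS-games of width at most $d$, or only the minimal ones. The problems \Imp, \Lev\ and \Exi\ are in {\em P} if
\begin{enumerate}
\item[(i)] $k=1$, or
\item[(ii)] $k=2$ and the games are minimal, or
\item[(iii)] $k=3$, $d=2$ and the games are minimal.
\end{enumerate}
In every other case \Imp\ is {\em DP}-complete, \Lev\ and \Exi\ are $\Theta_2^p$-complete, and computing a cautious level-2 strategy is {\em NP}-hard.
\end{theorem}

Cases (i) and (ii) are due to \citet[Corollaries~5 and~8]{EGRS17}, and case (iii) is Theorem~\ref{thm:easy}. The remaining cases follow from Proposition~\ref{prop:upper} together with Theorems~\ref{thm:two} and~\ref{thm:min}.

\section{3-Approval: A Tractable Case}\label{sec:easy}
Like the algorithms of \citet{CWX11} and \citet{EGRS17}, our algorithm reduces weak dominance to questions about achievable scores. We answer these questions by matching rather than by flows.

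\begin{lemma}\label{lem:matching}
Given a minimal 3-approval GS-game of width at most~2 and an integer interval $I_c$ for each $c\in C$, we can decide in polynomial time whether some scenario $P$ satisfies $\scr(c,P)\in I_c$ for all $c\in C$.
\end{lemma}
\begin{proof}
Let $w$ be the winner at $V$, and let $w'$ be the candidate beaten by $w$ only. By Lemma~\ref{lem:basic}, each deviation makes either one swap or two, and in the latter case it withdraws points from $w$ and $w'$. Call the respective voters {\em single} and {\em double}, and let $n_1$ be the number of single voters. We try each possible number $L$ of deviating double voters.

Build a multigraph with a vertex for each candidate and each single voter. Join each single voter to the two candidates that he exchanges. For each double voter, add an edge between the two candidates who gain a point from his deviation. Scenarios in which $L$ double voters deviate correspond to edge sets $F$ that contain exactly one edge at each single voter and exactly $L$ edges between candidates. In such a scenario $\scr(c,P)=b_c+\deg_F(c)$. Here $b_c$ is the score of $c$ in the sincere scenario, minus the number of single voters who can withdraw a point from $c$, minus a further $L$ if $c\in\{w,w'\}$. Thus, our constraints take the form $l_c\le\deg_F(c)\le h_c$. We may assume that $0\le l_c\le h_c\le n$, rejecting this value of $L$ if some interval is empty.

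Add a root vertex, joined to each candidate $c$ by $h_c-l_c$ parallel edges. We look for a subgraph with degree $1$ at each single voter, degree $h_c$ at each candidate $c$, and degree $\sum_c h_c-n_1-2L$ at the root. An edge set $F$ with one edge at each single voter extends to such a subgraph by root edges if and only if $l_c\le\deg_F(c)\le h_c$ for all $c$ and $\sum_c\deg_F(c)=n_1+2L$. The last equation says that $F$ has exactly $L$ edges between candidates. Finally, the existence of a subgraph with prescribed degrees reduces to perfect matching \citep{Tut54}, and so can be decided in polynomial time \citep{Edm65}.
\end{proof}

\begin{theorem}\label{thm:easy}
For minimal 3-approval GS-games of width at most~2, \Imp, \Lev\ and \Exi\ are in {\em P}.
\end{theorem}
\begin{proof}
As there are only $\binom m3$ approved sets, it suffices to decide whether a vote $u$ is better than a vote $u'$ in some scenario $P$. We try all pairs of candidates $a\succ_1 b$ and all values of $\scr(a,P)$ and $\scr(b,P)$ for which $a$ beats $b$ at $(P,u)$ and $b$ beats $a$ at $(P,u')$. It remains to require that each other candidate $c$ is beaten by $a$ at $(P,u)$ and by $b$ at $(P,u')$. This is an upper bound on $\scr(c,P)$, so Lemma~\ref{lem:matching} applies.
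\end{proof}

\section{Pattern Games}\label{sec:pattern}
Our completeness proofs share a simple decision problem. There is a good default outcome $f$, a bad default outcome $g$, and a set of compromises $X=\{x_1,\dots,x_r\}$, $r\ge1$, ranked as
\begin{equation}\label{eq:pref}
f\succ x_r\succ\dots\succ x_1\succ g.
\end{equation}
A player supports a set $U\subseteq X$, and his environment supports a set $S\subseteq X\cup\{g\}$. The outcome is
\[
\out(U,S)=
\begin{cases}
\text{the member of $U\cap S$ of least index}&\text{if }U\cap S\ne\emptyset,\\
g&\text{if }U\cap S=\emptyset,\ g\in S,\\
f&\text{otherwise.}
\end{cases}
\]
Let $\Phi$ be a CNF formula whose variables include $X\cup\{g\}$. The {\em pattern} of a satisfying assignment is the set of variables in $X\cup\{g\}$ that it makes true. We only consider formulas for which $\emptyset$ is a pattern. A {\em pattern game} is a pair $(\Phi,\calU)$, where $\calU$ is a family of subsets of $X$. We say that $U$ {\em dominates} $U'$ if $\out(U,S)\succeq\out(U',S)$ for every pattern $S$, and the preference is strict for some pattern.

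We use two kinds of families. The family $\calU_h$ consists of all subsets of $X$ of size at most $h$. The family $\calU^\ast$ consists of all subsets with at most one member in each of the {\em blocks} $\{x_1\},\{x_2,x_3\},\{x_4,x_5\},\dots$ (the last block is a singleton if $r$ is even).

\begin{definition}\label{def:sim}
Let $G$ be a GS-game whose candidates include $X\cup\{f,g\}$, ranked by voter~1 as in~\eqref{eq:pref}. Suppose that some votes are designated as {\em admissible}, that $u\mapsto U(u)$ maps them onto $\calU$, and that $v_1$ is admissible with $U(v_1)=\emptyset$. A scenario $P$ is {\em neutral} if all admissible votes lead to the same winner in $P$. It {\em realises} $S$ if the winner at $(P,u)$ is $\out(U(u),S)$ for all admissible $u$. We say that $G$ {\em simulates} $(\Phi,\calU)$ if
\begin{enumerate}
\item[(S1)] every scenario is neutral or realises a pattern, and every pattern is realised by some scenario;
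\item[(S2)] each inadmissible vote is, in some scenario, worse than all admissible votes.
\end{enumerate}
\end{definition}

A simulation is {\em efficient} if $G$, the map $U(\cdot)$, and an admissible vote $u$ with $U(u)=\{x_1\}$ are computable in polynomial time.

\begin{lemma}\label{lem:transfer}
Consider a class of GS-games.
\begin{enumerate}
\item[(a)] Suppose that for every $\Phi$ the class efficiently simulates $(\Phi,\calU)$ for some $\calU$ containing all singletons. Then, on this class, \Imp\ is {\em DP}-hard, \Lev\ and \Exi\ are $\Theta_2^p$-hard, and computing a cautious level-2 strategy is {\em NP}-hard.
\item[(b)] Suppose that for every $\Phi$ with $r=2\nu+1$, $\nu\ge3$, the class efficiently simulates $(\Phi,\calU_\nu)$ or $(\Phi,\calU^\ast)$. Then \Lev\ is $\Pi_2^p$-hard on this class.
\end{enumerate}
\end{lemma}
\begin{proof}
By (S1), an admissible vote $u$ weakly dominates an admissible vote $u'$ if and only if $U(u)$ dominates $U(u')$. By (S2), an inadmissible vote never weakly dominates an admissible one. It therefore suffices to reason about pattern games. We will specify $\Phi$ by its patterns. In both cases below the patterns are the sets accepted by a nondeterministic circuit that is constructible in polynomial time, and the usual encoding of a circuit by clauses yields $\Phi$.

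(a) Given formulas $\varphi_1,\psi_1,\dots,\varphi_r,\psi_r$, let the patterns be $\emptyset$, the sets $\{x_j,g\}$ for which $\varphi_j$ is satisfiable, and the sets $\{x_j\}$ for which $\psi_j$ is satisfiable. On these patterns, the outcomes of $U$ and $\emptyset$ differ only if $x_j\in U$. In that case $U$ is better on $\{x_j,g\}$ and worse on $\{x_j\}$. Hence $U$ dominates $\emptyset$ if and only if $\varphi_j$ is satisfiable for some $x_j\in U$ and $\psi_j$ is unsatisfiable for all $x_j\in U$.

Taking $r=1$ and $U=\{x_1\}$, we obtain DP-hardness from (F1). For general $r$, some member of $\calU$ dominates $\emptyset$ if and only if there is a $j$ with $\varphi_j$ satisfiable and $\psi_j$ unsatisfiable. With $\varphi_j=\chi_{2j-1}$ and $\psi_j=\chi_{2j}$, this is the parity condition in (F2). So \Exi\ is $\Theta_2^p$-hard, and so is its complement, which is a special case of \Lev.

Finally, let $r=1$ and let $\varphi_1$ be satisfiable. A cautious level-2 strategy $u$ is admissible by (S2). If $\psi_1$ is satisfiable, then $U(u)=\emptyset$, because $u$ is cautious. Otherwise $U(u)=\{x_1\}$, because $u$ is undominated. Thus, $u$ tells us whether $\psi_1$ is satisfiable.

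(b) Take an instance of (F3) with $\alpha\in\{0,1\}^\nu$; by adding unused variables, we may assume $\nu\ge3$. Put $B_i=\{x_{2i},x_{2i+1}\}$ for $1\le i\le\nu$, and $S_\alpha=\{x_{2i+\alpha_i}\mid 1\le i\le\nu\}$. Let the patterns be $\emptyset$, the sets $\{x_1,g\}\cup B_i$, and the sets $\{x_1,g\}\cup S_\alpha$ for which $\varphi(\alpha,\cdot)$ is satisfiable.

Every set containing $x_1$ has outcome $x_1$ on all nonempty patterns. On such a pattern, a set $U$ with $x_1\notin U$ does better than $x_1$ if it meets the pattern, and worse otherwise. Hence $U$ dominates $\{x_1\}$ if and only if it omits $x_1$ and meets every nonempty pattern. In either family, such a set has exactly one member in each $B_i$, so it equals $S_{\bar\alpha}$ for some $\alpha$, where $\bar\alpha$ is the bitwise complement of $\alpha$. Conversely, $S_{\bar\alpha}$ belongs to both families, meets every $B_i$, and meets $S_{\alpha'}$ if and only if $\alpha'\ne\alpha$. So it dominates $\{x_1\}$ exactly when $\varphi(\alpha,\cdot)$ is unsatisfiable. Thus, $\{x_1\}$ is undominated if and only if $\forall\alpha\,\exists\gamma\ \varphi(\alpha,\gamma)$.
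\end{proof}

In our simulations, the candidates other than $X\cup\{f,g\}$ are divided into a set $Z$ of {\em guards} and a set $D$ of {\em dummies}, and ties are broken according to
\begin{equation}\label{eq:tie}
f>Z>x_1>\dots>x_r>g>D.
\end{equation}
The guards neutralise all scenarios that do not encode a pattern.

\begin{lemma}\label{lem:threshold}
Fix a scenario $P$, an integer $T$ and a set $S\subseteq X\cup\{g\}$. Suppose that the following hold at $(P,u)$ for every admissible $u$:
\begin{itemize}
\item the scores of $f$ and of the guards do not depend on $u$, and $f$ has at least $T$ points;
\item each $c\in U(u)\cup\{g\}$ has $T+1$ points if $c\in S$, and $T$ points otherwise;
\item each member of $(X\setminus U(u))\cup D$ has at most $T$ points.
\end{itemize}
If $f$ or a guard has more than $T$ points, then $P$ is neutral. Otherwise, $P$ realises $S$.
\end{lemma}
\begin{proof}
Candidates outside $\{f\}\cup Z$ have at most $T+1$ points. In the first case, \eqref{eq:tie} implies that the winner lies in $\{f\}\cup Z$, so she does not depend on $u$. In the second case, the candidates with $T+1$ points are those in $S\cap(U(u)\cup\{g\})$. The first of them in~\eqref{eq:tie} wins, and $f$ wins if there are none.
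\end{proof}

\section{$\boldsymbol{k}$-Approval for $\boldsymbol{k\ge2}$}\label{sec:two}
Under 2-approval a deviation moves at most two points. We first show that such moves are enough to encode a formula.

A {\em switch} is a pair of disjoint sets of candidates: those that it {\em raises} and those that it {\em lowers}. For a set $J$ of switches, let $\delta_J(c)$ be the number of switches in $J$ that raise $c$ minus the number that lower $c$. We call $J$ {\em balanced} if $\delta_J(z)\le0$ for every guard $z$. Let $S(J)$ be the set of members of $X\cup\{g\}$ raised by some switch in $J$.

\begin{lemma}\label{lem:switch}
Given $\Phi$, we can construct in polynomial time a set of guards and a set of switches such that
\begin{enumerate}
\item[(a)] each switch lowers at most two candidates, all of them guards, and raises one guard and at most one further member of $Z\cup X\cup\{g\}$;
\item[(b)] each member of $X\cup\{g\}$ is raised by exactly one switch;
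\item[(c)] the sets $S(J)$ with $J$ balanced are exactly the patterns of $\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce a 0/1 unknown $e$ and, for each variable $y$ of $\Phi$, two 0/1 unknowns $[y]$ and $[\neg y]$. For all variables $y$ and clauses $K$, consider the inequalities
\[
[y]+[\neg y]\le e,\qquad e\le[y]+[\neg y],\qquad e\le\sum_{\ell\in K}[\ell].
\]
The only solution with $e=0$ is the zero vector. The solutions with $e=1$ correspond to the satisfying assignments of $\Phi$.

Create a guard for each inequality. For each occurrence of an unknown in an inequality, give that unknown a switch, which raises the guard of the inequality if the occurrence is on the left, and lowers it otherwise. For each $c\in X\cup\{g\}$, give $[c]$ one more switch, which raises $c$. Now let $s_1,\dots,s_\lambda$ be the switches of an unknown; note that $\lambda\ge2$. Create new guards $z_1,\dots,z_\lambda$, and let $s_j$ also raise $z_j$ and lower $z_{j+1}$, with indices taken modulo $\lambda$. Doing this for every unknown gives (a) and (b).

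The condition $\delta_J(z_j)\le0$ says that $s_j\in J$ implies $s_{j-1}\in J$. So it holds for all $j$ if and only if $J$ contains all or none of $s_1,\dots,s_\lambda$. Accordingly, we give the unknown the value $1$ or $0$. For the guard $z$ of an inequality, $\delta_J(z)$ is then the left-hand side minus the right-hand side. Thus, balanced sets correspond to solutions, and $S(J)=\{c\in X\cup\{g\}\mid[c]=1\}$. As $\emptyset$ is a pattern, (c) follows.
\end{proof}

We adopt the following conventions for $k$-approval. When we specify fewer than $k$ approved candidates for a vote, the other approvals go to new dummies created for that voter, and these dummies follow the specified approved candidates in the ranking. Unspecified parts of a ranking are arbitrary. To increase the score of a candidate $c$ at $V$, we add {\em padding voters}. Such a voter approves $c$ and $k-1$ new dummies and, subject to this, ranks the winner at $V$ as high as possible. By Lemma~\ref{lem:basic}(a), he is not a GS-manipulator. Except in full games, a dummy can be approved only by the voter for whom she was created and by voter~1, so she has at most two points.

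\begin{theorem}\label{thm:two}
For every fixed $k\ge2$, on $k$-approval GS-games of width~2, \Imp\ is {\em DP}-hard, \Lev\ and \Exi\ are $\Theta_2^p$-hard, and computing a cautious level-2 strategy is {\em NP}-hard.
\end{theorem}
\begin{proof}
We simulate $(\Phi,\calU_{k-1})$. Take the guards and the $N$ switches of Lemma~\ref{lem:switch}, and break ties by~\eqref{eq:tie}. The {\em target} of a switch is the first guard, with respect to $>$, that it raises. For each switch we create a voter whose sincere vote approves the candidates that the switch lowers and has the target in position $k+1$. His only other strategy approves the candidates that the switch raises. Voter~1 ranks $f$ first, followed by $k-1$ dummies and then by $x_r,\dots,x_1,g$. Let $T=N+3$. We add padding voters so that at $V$ each of $f$, $g$ and the guards has $T$ points, and each member of $X$ has $T-1$ points. The winner at $V$ is $f$.

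If a single voter deviates from $V$, his target has $T+1$ points. The only other candidate who can have as many is $g$ or a later guard, so the target wins. By Lemma~\ref{lem:basic}(a), the deviation is a manipulative level-1 strategy. Hence we have a GS-game of width~2.

Call $u$ admissible if it approves $f$ and otherwise only members of $X\cup D$, and set $U(u)=\tp_k(u)\cap X$. This map is onto $\calU_{k-1}$, and $U(v_1)=\emptyset$. In the sincere scenario every admissible vote leads to $f$, the favourite of voter~1. An inadmissible vote omits $f$, or approves $g$ or a guard, and in each case $f$ loses. This proves (S2).

Consider a scenario, and let $J$ be the set of switches whose voters deviate. The score of each candidate $c\notin D$ differs by $\delta_J(c)$ from her score in the sincere scenario. Hence Lemma~\ref{lem:threshold} applies with $S=S(J)$: the scenario realises $S(J)$ if $J$ is balanced, and is neutral otherwise. Now Lemma~\ref{lem:switch}(c) gives (S1), and Lemma~\ref{lem:transfer}(a) completes the proof.
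\end{proof}

\begin{remark}
\citet[Remark~1]{EGRS17} state that, for fixed $k$, \Lev\ lies in the Boolean hierarchy. The number of NP queries in their argument grows with $m$, so the bound it gives is $\Theta_2^p$. By Theorem~\ref{thm:two}, membership in the Boolean hierarchy for some $k\ge2$ would collapse that hierarchy, and hence the polynomial hierarchy \citep{Kad88}.
\end{remark}

In the proof of Theorem~\ref{thm:two}, voter~1 rules out all but one manipulation of each voter. Our next result shows that his task is intractable even if he rules out nothing.

\begin{theorem}\label{thm:full}
For every fixed $k\ge2$, on full $k$-approval GS-games, \Imp\ and \Exi\ are {\em coNP}-hard, while \Lev\ and computing a cautious level-2 strategy are {\em NP}-hard.
\end{theorem}
\begin{proof}
Let $\varphi$ be a formula as in (F4), with $\nu\ge1$ variables and $\mu$ clauses. Create guards $a_y,b_y,c_y$ for each variable $y$ and a guard $z_K$ for each clause $K$. Create the following $N=4\nu+\mu$ switches, each of which raises only its target.
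\begin{center}
\begin{tabular}{lcl}
\toprule
one switch for each&target&lowers\\
\midrule
variable $y$&$a_y$&$b_y,\ c_y$\\
variable $y$&$b_y$&$a_y$\\
literal $\ell\in\{y,\neg y\}$&$c_y$&all $z_K$ with $\ell\in K$\\
clause $K$&$z_K$&nobody\\
\bottomrule
\end{tabular}
\end{center}
Let $M=3\nu+\mu<N$. We claim that a balanced set of at least $M$ switches exists if and only if $\varphi$ is satisfiable. Because of $c_y$, a balanced set contains at most one literal switch for $y$. If it has at least $M$ members, it therefore contains exactly one literal switch for each variable, and all other switches. Such a set is balanced if and only if every $z_K$ is lowered, i.e., if and only if the chosen literals satisfy $\varphi$.

The candidates are $f$, the guards, a candidate $x$, and dummies, with $f>Z>x>D$. For each switch we create a voter with the same sincere vote as in the proof of Theorem~\ref{thm:two}. Voter~1 ranks $f$ first, followed by $k-1$ dummies and then by $x$. Let $T=2N+3$. We add padding voters so that $f$ and all guards have $T$ points and $x$ has $T-M$ points, and consider the full game.

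By Lemma~\ref{lem:basic}(a), the level-1 strategies of a switch voter are the votes that elect his target. Each of them approves the target and does not approve $f$. They include the vote for the target and $k-1$ dummies, which we call {\em plain}, and the vote for the target, $x$ and $k-2$ dummies, which we call {\em generous}. Dummies have at most $N+2$ points and never win.

A vote of voter~1 has {\em type~0} if it approves $f$ and $k-1$ dummies, and {\em type~1} if it approves $f$, $x$ and $k-2$ dummies. Votes of the same type always lead to the same winner, and $v_1$ has type~0. Any vote of neither type makes $f$ lose in the sincere scenario, and so is worse than $v_1$ there. Let $u$ have type~1. Whenever $u$ and $v_1$ lead to different winners, $u$ leads to $x$.

First, $u$ is better than $v_1$ in some scenario. Indeed, let $M+1$ switch voters be generous and let all others be plain. The highest score of a guard is then $T+1$, and $x$ has $T+1$ points without voter~1. So a guard wins under $v_1$, and $x$ wins under $u$.

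Second, $u$ is worse than $v_1$ in some scenario if and only if $\varphi$ is satisfiable. In such a scenario $f$ wins under $v_1$ and $x$ wins under $u$. As $f$ has exactly $T$ points, every guard has at most $T$ points, and $x$ has $T$ points without voter~1. Let $J$ be the set of switches whose voters deviate. Then $|J|\ge M$. Moreover, each guard $z$ has at least $T+\delta_J(z)$ points, so $J$ is balanced, and $\varphi$ is satisfiable. Conversely, given a balanced set of size $M$, let its voters be generous and let all others be sincere. Then $f$ wins under $v_1$ and $x$ wins under $u$.

Thus, if $\varphi$ is unsatisfiable, then $u$ is improving, $v_1$ is not a level-2 strategy, and every cautious level-2 strategy has type~1. If $\varphi$ is satisfiable, then no vote is improving, $v_1$ is a level-2 strategy, and every cautious level-2 strategy has type~0.
\end{proof}

\section{$\boldsymbol{k}$-Approval for $\boldsymbol{k\ge3}$ Under Minimality}\label{sec:min}
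By Lemma~\ref{lem:basic}, a minimal manipulation can move several points only by taking them from the leading candidates. The switches of Section~\ref{sec:two} are therefore unavailable. Instead, we place the contest among $X\cup\{f,g\}$ far below the sincere winning score. This contest matters only if all leaders are pulled down to its level, which forces many voters to deviate.

\begin{lemma}\label{lem:min}
Given $\Phi$, $\rho\in\{2,3\}$ and $k\ge\rho+1$, we can construct, in time polynomial in $k$ and the size of $\Phi$, a minimal $k$-approval GS-game that simulates $(\Phi,\calU_{k-1})$ with $U(u)=\tp_k(u)\cap X$. Its width is $3$ if $\rho=2$, and $2$ if $\rho=3$.
\end{lemma}
\begin{proof}
We first encode $\Phi$ by small sets of candidates, and then let voters choose among these sets.

\smallskip\noindent{\bf Options and resources.}
For each variable $y$ of $\Phi$, create one {\em copy} per occurrence of $y$ in a clause, and two or three spare copies, so that $y$ has an even number of copies. The total number of copies is $2L$ for some $L\ge2$. Each copy has a {\em true option} and a {\em false option}. Options are sets of candidates, drawn from $X\cup\{g\}$ and from a set of {\em resources}, each of which has a capacity. They are filled as follows.
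\begin{itemize}
\item If $y$ has $\lambda$ copies, create resources $z_{y,1},\dots,z_{y,\lambda}$ of capacity~1. Put $z_{y,j}$ into the true option of copy $j$, and $z_{y,j+1}$ into its false option, with indices taken modulo $\lambda$.
\item For each clause $K$, create a resource of capacity $|K|-1$. For each literal in $K$, put this resource into that option of the corresponding copy which falsifies the literal.
\item Put each $c\in X\cup\{g\}$ into the true option of one spare copy of the variable $c$.
\item If $\rho=3$, create for each copy a resource of capacity~1, and put it into both options of that copy.
\end{itemize}
Each option has at most $\rho$ members, and each capacity lies between $0$ and $2L$.

A {\em selection} chooses one option of each copy. It is {\em valid} if no resource lies in more chosen options than her capacity allows. A valid selection cannot make copy $j$ of $y$ false and copy $j+1$ true, so it gives all copies of $y$ the same value. The clause resources then ensure that these values satisfy $\Phi$. Conversely, every satisfying assignment gives a valid selection. The members of $X\cup\{g\}$ in the chosen options form the pattern of the assignment.

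\smallskip\noindent{\bf The game.}
We introduce $\rho+1$ {\em leaders} $w>a>b>q$, where $b$ is omitted if $\rho=2$. The guards are the leaders and the resources. Ties are broken by~\eqref{eq:tie}, with leaders ahead of resources. Voter~1 ranks $a$ first, followed by $k-1$ dummies and then by $f,x_r,\dots,x_1,g$. There are three further groups of voters.
\begin{description}
\item[Choosers.] A chooser sincerely approves all leaders, and ranks $q$ first and $w$ second. He {\em plays} an option by replacing the $\rho$ leaders other than $q$ with that option, filled up to size $\rho$ with new dummies. If $\rho=2$, each copy has one chooser, who may play either of its options. If $\rho=3$, each option has one chooser, who may play it.
\item[Shifters.] There are $L$ shifters. Each sincerely approves $q$, ranks $a$ in position $k+1$, and may replace $q$ with $a$.
\item[Lifters.] If $c$ is $f$ or a resource, there are $3L$ lifters for $c$. Each sincerely approves $a$ and $w$, ranks $a$ first, and may replace $w$ with $c$.
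\end{description}
Let $n'$ be the number of voters so far, and put $T=n'+2L+2$. We add padding voters so that the scores at $V$ are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
each leader&$f$ and $g$&each $x\in X$&a resource of capacity $\kappa$\\
\midrule
$T+L$&$T$&$T-1$&$T-\kappa$
\end{tabular}
\end{center}
The winner at $V$ is $w$. After a single deviation, every candidate who is not a leader has at most $T+1<T+L$ points. Hence a chooser who plays an option elects his favourite $q$. Every manipulative vote of his must elect $q$, and so makes at least $\rho$ swaps by Lemma~\ref{lem:basic}(c). A lifter elects his favourite $a$ with one swap. A shifter elects $a$ with one swap, and Lemma~\ref{lem:basic}(a) applies to him. Thus, all deviations are minimal level-1 strategies, and the width is as claimed.

Call $u$ admissible if it approves $a$ and otherwise only members of $X\cup D$. The map $U(u)=\tp_k(u)\cap X$ is onto $\calU_{k-1}$, and $U(v_1)=\emptyset$.

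\smallskip\noindent{\bf Condition (S1).}
Consider a scenario in which $n_1$ shifters and $n_2$ choosers deviate, and let $S$ be the set of members of $X\cup\{g\}$ in the played options. Each member of $X\cup\{g\}$ lies in just one option, which only one voter can play. Hence Lemma~\ref{lem:threshold} applies, and we may assume that neither $f$ nor any guard has more than $T$ points, as otherwise the scenario is neutral.

Under an admissible vote, $q$ has $T+L-n_1$ points and $a$ has $T+L+n_1-n_2$ points. It follows that $n_1=L$ and $n_2\ge2L$. Resources never lose points, so none of them lies in more played options than her capacity allows. Further, at most one option of each copy is played: for $\rho=2$ there is only one chooser per copy, and for $\rho=3$ the two options share a resource of capacity~1. So the played options form a valid selection. Thus, $S$ is a pattern, and the scenario realises it.

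Conversely, given a pattern, let the choosers play a corresponding valid selection, let all shifters deviate, and let the lifters be sincere. Then $f$, $a$ and $q$ have $T$ points, the other leaders have $T-L$ points, and the resources have at most $T$ points. By Lemma~\ref{lem:threshold}, the pattern is realised.

\smallskip\noindent{\bf Condition (S2).}
Let $u$ be inadmissible. Recall that $a$ is the favourite of voter~1.

{\em Case 1: $u$ omits $a$ or approves another leader.} Let exactly one lifter deviate. Every admissible vote then leads to $a$. However, if $u$ omits $a$, then $q$ beats $a$, and if $u$ approves another leader, then that leader beats $a$.

{\em Case 2: $u$ approves $c$, where $c$ is $f$ or a resource.} Let only lifters for $c$ deviate, bringing $c$ to $T+L-1$ points if $c=f$, and to $T+L$ points otherwise. This takes between $1$ and $3L$ lifters, so $w$ drops below $T+L$. Every admissible vote leads to $a$, whereas under $u$ candidate $c$ beats $a$.

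{\em Case 3: $u$ approves $a$, $g$, and otherwise only members of $X\cup D$.} Take the scenario constructed above for the pattern $\emptyset$. Every admissible vote leads to $f$. Under $u$, candidate $g$ has $T+1$ points and all others have at most $T$, so $g$ wins. As $f\succ_1g$, the vote $u$ is worse.
\end{proof}

Combining Lemma~\ref{lem:min} with Lemma~\ref{lem:transfer}(a), we obtain the remaining cases of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:min}
On minimal $k$-approval GS-games of width~3 with fixed $k\ge3$, and on those of width~2 with fixed $k\ge4$, \Imp\ is {\em DP}-hard, \Lev\ and \Exi\ are $\Theta_2^p$-hard, and computing a cautious level-2 strategy is {\em NP}-hard.
\end{theorem}

Since the construction is polynomial in $k$, it also applies when $k$ is not fixed.

\begin{corollary}\label{cor:unbounded}
If $k$ is part of the input, then under $k$-approval \Imp\ is {\em DP}-complete and \Lev\ is $\Pi_2^p$-complete, even for minimal games of width~2.
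\end{corollary}
\begin{proof}
Membership is Proposition~\ref{prop:upper}, and DP-hardness follows from Theorem~\ref{thm:min}. For \Lev, apply Lemma~\ref{lem:min} with $\rho=3$ and $k=\nu+1$, and then Lemma~\ref{lem:transfer}(b).
\end{proof}

\section{Borda}\label{sec:borda}
The switches of Lemma~\ref{lem:switch} can also be implemented by exchanging adjacent candidates in a ranking.

\begin{theorem}\label{thm:borda}
Under Borda, \Imp\ is {\em DP}-complete and \Lev\ is $\Pi_2^p$-complete, even for GS-games of width~2.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper} and Lemma~\ref{lem:transfer}, it suffices to simulate $(\Phi,\calU^\ast)$ efficiently. Take the guards and the $N$ switches of Lemma~\ref{lem:switch}, with tie-breaking and targets as in the proof of Theorem~\ref{thm:two}. There is one dummy for each block of $X$, and there are four more dummies $d_1,\dots,d_4$.

Voter~1 ranks $f$ first. Next come $x_r,\dots,x_1$, with the dummy of each block inserted immediately above that block. They are followed by $d_1,\dots,d_4$, and finally by $g$ and the guards. For $c\in\{f,g\}\cup Z$, let $\beta(c)$ be the number of points that $v_1$ gives to $c$. For $x\in X$, let $\beta(x)$ be the number of points that $v_1$ gives to the dummy of her block.

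For each switch we create a voter who ranks $d_1$ first and the target second. He ranks the other raised candidate, if any, immediately below $d_2$, and each lowered candidate immediately above one of $d_3,d_4$. His only deviation reverses all of these adjacent pairs. It adds one point to each raised candidate, removes one point from each lowered candidate, and changes the score of each dummy by at most one.

We adjust scores using the pairs of votes employed by \citet{CWX11}. For $c\notin D$, let $R$ be an ordering of $C\setminus\{c,d_1\}$ and let $R'$ be its reverse. The votes $c\succ d_1\succ R$ and $R'\succ c\succ d_1$ together give $m$ points to $c$, $m-2$ points to $d_1$, and $m-1$ points to everyone else. Let $\sigma(c)\le Nm$ be the score that $c$ receives from the sincere switch voters, and put $M=(N+3)m+N$. For each $c\notin D$, add $M-\beta(c)-\sigma(c)$ such pairs of voters, all with $A_i=\{v_i\}$. Let $Q$ be the total number of pairs, and set $T=Q(m-1)+M$.

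In the sincere scenario, not counting voter~1, each $c\notin D$ has $T-\beta(c)$ points, and each dummy has at most $T-3m-N$ points. Hence a dummy has at most $T-2m$ points at any profile $(P,u)$. At $V$, the members of $\{f,g\}\cup Z$ have $T$ points and those of $X$ have fewer, so $f$ wins. One voter can change a difference of two scores by at most $2(m-1)$, so $d_1$ is not feasible for anyone. The deviation of a switch voter elects his target, whom he ranks just below $d_1$, so it is a manipulative level-1 strategy.

Call $u$ admissible if it leads to $f$ in the sincere scenario; then (S2) is immediate. Let $u$ be admissible. As $\beta(f)=m-1$, candidate $f$ has at most $T$ points, so $u$ gives at most $\beta(c)$ points to each $c\notin D$. The members of $\{g\}\cup Z$ occupy the last positions of $v_1$, so $u$ must give each of them exactly $\beta(c)$ points. They then have $T$ points, so $u$ also gives $\beta(f)$ points to $f$.

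Let $U(u)$ be the set of all $x\in X$ to whom $u$ gives exactly $\beta(x)$ points. Then $U(v_1)=\emptyset$, and $U(u)\in\calU^\ast$ because $\beta$ is constant on each block. Every $U\in\calU^\ast$ is attained by an admissible vote: start from $v_1$ and exchange each $x\in U$ with the dummy of her block. Finally, suppose that the voters of a set $J$ of switches deviate. Then each $c\in\{f,g\}\cup Z\cup U(u)$ has $T+\delta_J(c)$ points, and each other member of $X$ has at most $T$ points. Condition (S1) follows from Lemmas~\ref{lem:threshold} and~\ref{lem:switch}.
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}
We have classified the complexity of recognising level-2 and improving strategies under $k$-approval for every $k$ and every bound on the width, with and without minimality. Unless $\mathrm{P}=\mathrm{NP}$, the minimality assumption in the 2-approval algorithm of \citet{EGRS17} cannot be dropped. Beyond $k=2$, it yields tractability only for 3-approval with at most one manipulation per voter.

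The following questions are left open:
\begin{itemize}
\item For fixed $k\ge2$, can one compute {\em some} level-2 strategy, not necessarily a cautious one, in polynomial time?
\item Are the bounds of Theorem~\ref{thm:full} for full games tight?
\item What is the complexity of our problems for $k\ge3$ if each set $A_i$ consists of the sincere vote and {\em all} minimal level-1 strategies?
\end{itemize}

\end{document}
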